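# The space complexity of similarity estimation in skewed data streams

Claude

*Autonomous unpublished manuscript*

## Abstract

A stream of element-attribute pairs reveals $n$ sets in arbitrary order. We want to estimate, in one pass, the Jaccard similarity of any two of the $k$ largest sets, with relative error $\varepsilon$ above a threshold $\tau$ and total failure probability $\delta$. Kutzkov gave an algorithm for set sizes that are Zipfian with parameter $z>1$.

For $z>1$ and $k\ge\log n$ we reduce the space to $O(k\tau^{-1}\varepsilon^{-2}\log\frac2\tau\log\frac k\delta)$ bits and also reduce the processing time. For streams without repeated pairs we remove the assumption $z>1$. If $1/2<z<1$, the factor $\tau^{-1}$ becomes $\tau^{-1/z}$, and there is an additive term that is dominated when $1/\varepsilon$ exceeds a suitable power of $\log n$. The leading terms are optimal up to constant factors when $\varepsilon,\tau,\delta$ are below a small constant and the universes are polynomially large in the parameters. For $z<1/2$ we show that polynomial dependence on $n$ is unavoidable for frequencies bounded by a Zipfian law.

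## 1 Introduction

Min-wise hashing [5] estimates the Jaccard similarity of two sets from coordinated samples. About $1/(\tau\varepsilon^2)$ samples give relative error $\varepsilon$ for similarities of at least $\tau$. Much work has gone into representing such summaries with few bits [14, 15, 18], and Pagh, Stöckel and Woodruff [17] proved nearly matching lower bounds for the summary of one set. These results assign a summary to every set of interest.

When the sets are interleaved in a stream and only the largest matter, we do not know in advance which sets need a summary. Algorithms for distinct heavy hitters [1, 8, 13] face this difficulty when estimating set sizes. Their guarantees are relative to the total size of the sets, or of the smaller sets, and therefore need considerable skew.

The closest earlier work is by Kutzkov [12], who estimates similarities among the $k$ largest of $n$ sets. His theorem assumes Zipfian sizes with $z>1$, $O(n)$ attributes and $k\ge n^\beta$ for a constant $\beta>0$. With sample size $s=\Theta(1/(\tau\varepsilon^2))$, his algorithm uses
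$$O\big((k+\ell)\,s\log^2(k/\delta)\log n\big)$$
bits and $O(\log^2(k/\delta)\log s)$ time per pair. Here $\ell$ is the largest number of sets sharing an attribute, and it can be much larger than $k$.

**Problem statement and results.** The stream consists of pairs $(e,a)\in E\times A$, and $A_e$ is the set of attributes that occur with $e$. A query names two of the $k$ elements with the largest sets and asks for $J=|A_{e_1}\cap A_{e_2}|/|A_{e_1}\cup A_{e_2}|$. A stream is *simple* if no pair is repeated. Both applications in [12] give simple streams: comparing neighborhoods in a simple graph given by its edge list, and comparing items in a stream of transactions. Define
$$
S^*=\frac{k\Lambda}{\varepsilon^2}\log\frac2\tau\log\frac k\delta,
\qquad
\Lambda=\begin{cases}\tau^{-1}&z>1,\\ \tau^{-1}\log(2/\tau)&z=1,\\ \tau^{-1/z}&z<1.\end{cases}
$$
We prove the following bounds in bits, where $\tilde O$ and $\tilde\Omega$ hide powers of $\log(n/\delta)$.

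| Skew | Streams | Upper bound | Lower bound |
|---|---|---|---|
| $z>1$ | repetitions allowed | $O(S^*)$ for $k\ge\log n$ | $\Omega(S^*)$ |
| $1/2<z\le1$ | simple | $O(S^*+k(\varepsilon\tau)^{-1/z}\log\frac n\delta\log n)$ | $\Omega(S^*)$ |
| $0<z\le1/2$ | simple | $\tilde O(k^{2z}n^{1-2z}/(\varepsilon\tau)^2)$ | $\tilde\Omega(k^{2z}n^{1-2z}/(\varepsilon\tau)^2)$ |

The upper bounds use the polynomial size conventions of Section 2. The lower bounds need $\varepsilon,\tau,\delta$ below a constant and sufficiently large universes; Theorems 2 and 3 give the conditions. The first two lower bounds hold for rounded Zipfian frequencies, and the third for frequencies bounded by a Zipfian law.

In the setting of [12] we save a factor of order $(1+\ell/k)\log(k/\delta)\log n/\log(2/\tau)$ in space. For $z\le1$ the main idea is to let the sampling rate of an element *grow* as more of its attributes arrive. The many elements that stay small then take little space, while the extra variance on the first attributes of a large set costs only a constant factor. Both requirements can be met by a power-law rate precisely when $z>1/2$.

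Several ingredients are known. Sampling by levels with short fingerprints is from [4]. Storing levels as offsets, and counting occupied bins under limited independence, follow [11]. Hashing elements to buckets that hold set summaries appears in [8, 12]. We use random signs as in [3], inverse probability weights [10], and the CountSketch candidate table of [7], where the threshold $z=1/2$ arises for frequent items. Our first lower bound follows the data processing approach to testing independence [2, 9]. A factor $\log(k/\delta)$ in lower bounds for other all-pairs sketches was obtained in [16].

## 2 Notation

Let $|E|=n$, $|A|=m$, $k\ge2$ and $\varepsilon,\tau,\delta\in(0,1)$. For the upper bounds we assume that $m$, $1/\varepsilon$, $1/\tau$ and $\log(1/\delta)$ are at most polynomial in $n$. Operations on $O(\log n)$-bit words, including finite field arithmetic, take constant time. A $t$-wise independent hash function then needs $O(t)$ words and $O(t)$ evaluation time. We write $\log$ for the binary logarithm, $x^+=\max\{x,0\}$ and $\log^+x=(\log x)^+$. The parameter $z$ is a known constant on which other constants may depend.

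We use the following guarantee of CountSketch [7]. Let $v$ be a fixed nonnegative vector with sorted entries $v_{(1)}\ge v_{(2)}\ge\cdots$. With $O(B)$ columns and $O(\log(1/\delta'))$ rows, the estimate of a given entry has error at most $(B^{-1}\sum_{r>B}v_{(r)}^2)^{1/2}$ with probability at least $1-\delta'$.

**Skewed distribution.** The frequency of $e$ is $|A_e|$. Let $f_1\ge f_2\ge\cdots$ be the final frequencies, with $f_r=0$ for $r>n$. Let $\mathrm{Top}_k$ consist of the first $k$ elements, with ties broken by a fixed rule. The stream is *$(z,k)$-skewed* if $f_k\ge1$ and
$$f_r\le 2f_k(k/r)^z\quad\text{for all }r.$$
This includes the Zipfian frequencies $f_r=\lfloor Fr^{-z}\rfloor$ with $f_k\ge 1$. We assume nothing about prefixes of the stream, and the algorithm does not know $f_k$.

## 3 The algorithm

Let $z>1/2$. By decreasing $\tau$ by a constant factor, assume $\tau=2^{-\omega}$ for an integer $\omega\ge7$. Let $\alpha=\Theta(\varepsilon)$ be a power of two that is smaller than $\varepsilon$ by a sufficiently large constant factor. Constants in Lemmas 1–5 do not depend on this factor. Set
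$$
s=\frac1{\tau\alpha^2},\quad R=\frac s\tau,\quad B=\Theta\big(k(\alpha\tau)^{-1/z}\big),\quad \kappa=\Theta(\omega s),\quad W=\Theta\Big(\frac{k\Lambda\omega}{\alpha^2}\Big),
$$
with sufficiently large constants and $B$ a power of two. Note that $B=O(W)$. Put $\gamma=0$ if $z>1$. Otherwise fix a rational $\gamma$ with $1/z-1<\gamma<1$.

We run $L=O(\log(k/\delta))$ copies of a structure with $B$ cells and return the median estimate. In each copy, $\kappa$ limits the size of a cell and $W$ limits the total size.

**Routing.** Every pair receives a cell and a *position* $j$. For $z>1$, each copy chooses the cell by its own pairwise independent $g:E\to[B]$, and $j=1$. For $z\le1$, all copies share a table, maintained with CountSketch, that gives each cell to at most one element. The position counts the pairs of that element since it last received its cell.

**Records.** Each copy draws three mutually independent hash functions:

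- a pairwise independent $h:A\to\{1/H,2/H,\dots,1\}$, where $H$ is the least power of two with $H\ge16m^2$;
- a $(2\log R)$-wise independent fingerprint $\phi:A\to[R]$;
- a 4-wise independent sign $\sigma:A\to\{-1,1\}$.

For position $j$, let $i=\lceil\log j\rceil$. At *level* $\lambda\in\{0,1,\dots\}$ we use the rate
$$\pi(i,\lambda)=s\,2^{-\lambda-\lfloor\gamma(\lambda-\omega-i)^+\rfloor}.$$
It at least halves from one level to the next. With $M=2^\lambda$ and $\rho(j)=\min\{1,(j/(\tau M))^\gamma\}$,
$$\frac sM\rho(j)\le\pi(i,\lambda)\le\frac sM\min\{1,4\rho(j)\}.\tag{1}$$
The *lifetime* $d$ of the pair is the largest $\lambda$ with $h(a)\le\pi(i,\lambda)$, so $0\le d=O(\log n)$. We have $\Pr[d\ge\lambda]\le\min\{1,\pi(i,\lambda)\}$, with equality if $\pi(i,\lambda)\ge1/H$. Equality holds at all levels examined in Lemma 5.

The *record* of the pair is $(\phi(a),\mathrm{tag},d)$. For $z>1$ the tag is empty and equal records in a cell are identified, so repeated pairs have no effect. For $z\le1$ the tag holds $\sigma(a)$ and $d-i$ in signed unary, and records are kept with multiplicity.

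**Cells.** For a collection $P$ of records, let $P^\lambda$ consist of those with $d\ge\lambda$. Define
$$
\mathrm{cost}_\lambda(P)=\psi(|P^\lambda|)+\sum_{P^\lambda}(1+|\mathrm{tag}|+d-\lambda),
\qquad
\psi(y)=\inf_{u\in\{0,1,\dots\}}(uy+R2^{-u}).
$$
The function $\psi$ is concave and nondecreasing, $\psi(0)=0$, and $\psi(y)\le y(2+\log^+(R/y))$. Hence the cost is monotone and subadditive in $P$, and nonincreasing in $\lambda$.

Given $\lambda$, we can encode $P^\lambda$ in $O(1+\mathrm{cost}_\lambda(P))$ bits. Sort by fingerprint and write the best $u$ in unary. For each gap between fingerprints, write its quotient by $2^u$ in unary and its remainder in $u$ bits. Follow it with the tag and with $d-\lambda$ in unary.

Let $P_b$ denote all records sent to cell $b$ since it was last cleared. A copy has a base level $\lambda_0$ and cell levels $\lambda_b\ge\lambda_0$, initially zero. For cell $b$ it stores only $P_b^{\lambda_b}$ and the unary offset $\lambda_b-\lambda_0$. Clearing a cell empties it and sets $\lambda_b=\lambda_0$. Figure 1 gives the procedures.

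---

**ROUTE**$(e)$

1. If $z>1$, return cell $g(e)$ and position 1.
2. Add $e$ to the CountSketch.
3. If $e$ has no cell, give it a free cell or, if there is none, the cell whose owner has the smallest key. Clear this cell in all copies and set $c_e=0$.
4. Set the key of $e$ to its current CountSketch estimate and increment $c_e$.
5. Return the cell of $e$ and position $c_e$.

**COLLECTRECORDS**$(e,a)$

1. Obtain $(b,j)$ from ROUTE and form the record. Store it in cell $b$ if $d\ge\lambda_b$.
2. Increase $\lambda_b$ until $\mathrm{cost}_{\lambda_b}(P_b)\le\kappa$.
3. Increase $\lambda_0$, raising smaller cell levels to $\lambda_0$, until $\sum_b(\mathrm{cost}_{\lambda_b}(P_b)+\lambda_b-\lambda_0)\le W$.

**ESTIMATE**$(e_1,e_2)$, for distinct elements with cells $b_1,b_2$

1. If $z>1$:
   - Let $\Phi_v^\lambda$ be the set of fingerprints in $P_{b_v}^\lambda$. Take the least $\lambda\ge\max\{\log s,\lambda_{b_1},\lambda_{b_2}\}$ with $|\Phi_1^\lambda\cup\Phi_2^\lambda|\le2s$.
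   - With $\Gamma(x)=R(1-(1-1/R)^x)$, put $x_v=\Gamma^{-1}(|\Phi_v^\lambda|)$ and $x_\cup=\Gamma^{-1}(|\Phi_1^\lambda\cup\Phi_2^\lambda|)$.
   - Return $(x_1+x_2-x_\cup)/x_\cup$.
2. If $z\le1$:
   - Put $c=c_{e_1}+c_{e_2}$ and $\lambda=\lceil\log c\rceil$. Assign to each record the probability $p=\min\{1,\pi(i,\lambda)\}$.
   - Let $\hat I$ be the sum of $\sigma\sigma'/\min\{p,p'\}$ over the pairs of records in $P_{b_1}^\lambda\times P_{b_2}^\lambda$ with equal fingerprints.
   - Clip $\hat I$ to $[0,c/2]$ and return $\hat I/(c-\hat I)$.

If a required cell or level is unavailable, or a denominator is zero, return 0.

*Figure 1: The procedures for one copy. For $z\le1$, ROUTE is run once per pair for all copies.*

---

## 4 Analysis

The routing is independent of $h,\phi,\sigma$. In Lemmas 1, 2 and 5 we regard it as fixed. We first show that the size limits do not force the levels too high. Fix $\eta$ with $1/z<\eta<1+\gamma$, and let $\chi(x)=x$ for $x\ge1$ and $\chi(x)=x^\eta$ for $x<1$.

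**Lemma 1** *Let $Q$ consist of the records of at most $f\le M=2^\lambda$ fixed pairs, each with position at most $f$. Then $\mathbb E[\mathrm{cost}_\lambda(Q)]=O(\omega\tau s\,\chi(f/(\tau M)))$.*

**Proof:** Assume $f\ge1$ and put $x=f/(\tau M)$. By (1), $\mathbb E|Q^\lambda|\le y:=4\tau s\,x\min\{1,x^\gamma\}$. Jensen's inequality gives
$$\mathbb E\,\psi(|Q^\lambda|)\le\psi(y)=O\big(y(\omega+\log^+(1/x))\big).$$

We show that the remaining part of the cost obeys the same bound. Each record satisfies $\Pr[d\ge\lambda+t]\le2^{-t}\pi(i,\lambda)$. If $\gamma=0$ there are no tags, and the remaining part has expectation $O(y)$.

If $\gamma>0$, a record in $Q^\lambda$ has a tag of length $O(1+(d-\lambda)+(\lambda-i))$, where $0\le\lambda-i\le\omega+\log^+(\tau M/j)$. The expected contribution of position $j\le f$ is therefore
$$
O\Big(\frac sM\rho(j)\big(\omega+\log^+\tfrac{\tau M}j\big)\Big)
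=O\Big(\frac sM\rho(f)\big(\omega+\log^+\tfrac1x\big)\Big),
$$
since $t^\gamma\log(1/t)$ is bounded on $(0,1]$. Summing over at most $f$ records gives the desired bound. Finally, $x^{1+\gamma}(\omega+\log(1/x))=O(\omega x^\eta)$ for $x<1$. □

Let $\mu(P)$ be the least level at which $P$ has cost at most $\kappa$. Since $\mu$ is monotone in $P$, after each update we have
$$\lambda_b=\max\{\lambda_0,\mu(P_b)\}.\tag{2}$$
Put $\lambda^*=\lceil\log f_k\rceil$.

**Lemma 2** *At the end of the stream, $\lambda_0\le\lambda^*$ with probability at least $0.99$. If the final collection $P_b$ comes from at most $2^\lambda$ distinct attributes, then $\mu(P_b)\le\lambda$ with probability at least $0.99$.*

**Proof:** For the second claim, Lemma 1 bounds the expected cost by $O(\omega s)$, and Markov's inequality applies.

For the first claim define
$$\mathrm{load}(P)=\min\{\kappa,\mathrm{cost}_{\lambda^*}(P)\}+(d_{\max}(P)+1-\lambda^*)^+,$$
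where $d_{\max}$ is the largest lifetime and $\mathrm{load}(\emptyset)=0$. The load is monotone, subadditive and at most $2\,\mathrm{cost}_{\lambda^*}(P)$. We have $\mu(P)\le d_{\max}(P)+1$ for nonempty $P$. So by (2), at base level $\lambda^*$ cell $b$ contributes at most $\mathrm{load}(P_b)$ to the sum in step 3.

Let $Q_e$ contain one record for each distinct pair of $e$ in the whole stream. At all times, $\sum_b\mathrm{load}(P_b)\le\sum_e\mathrm{load}(Q_e)$. If the latter sum is at most $W$, the base level never passes $\lambda^*$. We bound its expectation.

For the element of rank $r\le k$, a union bound gives $\Pr[d_{\max}\ge\lambda^*+t]\le2s(k/r)^z2^{-t}$. Its expected load is at most $\kappa+O(\log s+\log(k/r))$. These ranks contribute $O(k\omega s)$ in total.

For $r>k$ we have $f_r\le2^{\lambda^*}$ and $f_r/(\tau2^{\lambda^*})\le(K/r)^z$, where $K=k(2/\tau)^{1/z}$. By Lemma 1 these ranks contribute $O(\omega\tau s)$ times
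$$\sum_{k<r\le K}(K/r)^z+\sum_{r>K}(K/r)^{z\eta}.$$
The first sum is $O(k\Lambda)$ in each of the three cases defining $\Lambda$. The second is $O(K)=O(k\Lambda)$ because $z\eta>1$. The total expectation is $O(k\Lambda\omega/\alpha^2)$, and Markov's inequality completes the proof. □

Next we show that a cell represents its frequent element well. Let $X_e$ be the set of attributes sent to the final cell of $e$ since that cell was last cleared. Put $\Delta=\alpha\tau f_k$. Call $e$ *well routed* if it has a cell and $|X_e\triangle A_e|\le\Delta$.

**Lemma 3** *If $z>1$, two given elements of $\mathrm{Top}_k$ are both well routed with probability at least $0.99$. If $1/2<z\le1$ and the stream is simple, all elements of $\mathrm{Top}_k$ are well routed with probability at least $1-\delta/2$.*

**Proof:** Let $z>1$ and $K=\lceil k(\alpha\tau)^{-1/z}\rceil$. A given element collides with another element of rank at most $K$ with probability at most $K/B$. Since $\sum_{r>K}f_r=O(K\Delta)$, the remaining elements send it $O(K\Delta/B)$ attributes in expectation. For $B$ a large multiple of $K$, the claim follows from Markov's inequality.

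Let $1/2<z\le1$. Our choice of $B$ ensures
$$f_B\le\Delta/4,\qquad\sum_{r>B}f_r^2\le B\Delta^2/16.\tag{3}$$
Frequencies only increase, so (3) holds for every prefix, with the same $\Delta$. There are at most $nm$ arrivals. With $O(\log(n/\delta))$ rows, all keys are therefore computed with error at most $\Delta/4$, with probability at least $1-\delta/2$.

On this event, fewer than $B$ elements can have a key above $\Delta/2$. Thus only elements with key at most $\Delta/2$ lose their cells. An element that has arrived more than $\Delta$ times has key above $3\Delta/4$ and keeps its cell from then on. Each element of $\mathrm{Top}_k$ reaches this point, and at most $\Delta$ of its attributes are lost. □

The following variant of the balls-and-bins analysis in [11] accounts for fingerprint collisions.

**Lemma 4** *If $Y$ is a fixed set of $x\le R/8$ attributes, then $\mathbb E(|\phi(Y)|-\Gamma(x))^2\le2x^2/R$.*

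**Proof:** Assume $x\ge1$. For fully random $\phi$, the mean of $|\phi(Y)|$ is $\Gamma(x)$. Resampling one fingerprint changes $|\phi(Y)|$ by at most one, and changes it with probability at most $2x/R$. By the Efron–Stein inequality the variance is at most $x^2/R$.

Now expand the squared error in the indicators of unused fingerprint values. Its expectation is a constant plus a combination of probabilities that one or two given values are unused. The absolute coefficients sum to at most $3R^2$. By the Bonferroni inequalities, passing to $t$-wise independence changes each probability by at most $\binom xt(2/R)^t\le4^{-t}$. For $t=2\log R$ the total change is at most $3/R^2\le x^2/R$. □

**Lemma 5** *Suppose that distinct $e_1,e_2\in\mathrm{Top}_k$ are well routed, and that the stream is simple if $z\le1$. With probability at least $0.9$, ESTIMATE returns $J\pm O(\alpha\max\{J,\tau\})$.*

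**Proof:** Write $X_v=X_{e_v}$, $I=|X_1\cap X_2|$, $U=|X_1\cup X_2|$ and $J'=I/U$. Both $I$ and $U$ are within $2\Delta$ of their values for the true sets, so $|J'-J|=O(\alpha\tau)$. It suffices to estimate $J'$.

*Case $z>1$.* Let $\bar\lambda=\max\{\log s,\lceil\log U\rceil\}$. Since $U\ge f_k$, we have $\bar\lambda\ge\lambda^*$. By Lemma 2 and (2), both cell levels are at most $\bar\lambda$ with probability at least $0.97$.

Consider the at most four levels $\lambda\in[\bar\lambda-3,\bar\lambda]$ with $\lambda\ge\log s$. For each, let $p=s2^{-\lambda}$ and $Y_v=\{a\in X_v:h(a)\le p\}$. Then $\Phi_v^\lambda=\phi(Y_v)$ and $pU\le8s$. If $p<1$, then also $pU>s/2$. Chebyshev's inequality gives, with arbitrarily large constant probability,
$$
|Y_1\cup Y_2|=(1\pm O(\alpha))pU,\qquad
|Y_1\cap Y_2|=\big(J'\pm O(\alpha\sqrt{J'\tau})\big)pU.\tag{4}
$$
If $p=1$, these hold with no error.

Condition on such an $h$. Each $Y\in\{Y_1,Y_2,Y_1\cup Y_2\}$ has size at most $9s\le R/8$. Lemma 4 gives $|\phi(Y)|=\Gamma(|Y|)\pm O(\alpha\tau|Y|)$, again with arbitrarily large constant probability. Since $\Gamma'\ge1/2$ on $[0,R/2]$,
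$$\Gamma^{-1}(|\phi(Y)|)=|Y|\pm O(\alpha\tau pU).\tag{5}$$
Choose the constants so that these estimates hold at all the levels considered with probability at least $0.95$. By (4) and (5), each of these levels gives the claimed accuracy.

It remains to check that the procedure selects one of them. At level $\bar\lambda$ we have $pU\le s$, so there are at most $2s$ fingerprints. If $\bar\lambda-3\ge\log s$, then $pU>4s$ at that level. As $\Gamma(x)\ge x(1-x/R)$ for integers $x\ge 0$, that level and all lower ones have more than $2s$ fingerprints.

*Case $z\le1$.* Here $c=|X_1|+|X_2|\ge f_k$. Thus $\lambda=\lceil\log c\rceil\ge\lambda^*$, and $M=2^\lambda$ satisfies $U\le M\le4U$. By Lemma 2, level $\lambda$ is available in both cells with probability at least $0.97$. We analyze the unclipped sum $\hat I$ defined from $P_{b_1}^\lambda$ and $P_{b_2}^\lambda$, without conditioning on availability.

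For $a\in X_v$, let $p_v(a)$ be its sampling probability and $\rho_v(a)$ the value of $\rho$ at its position. Positions within a cell are distinct. Hence, for every $Z\subseteq X_v$,
$$
\sum_{a\in Z}\frac1{\rho_v(a)}\le|Z|+\sum_{j\le\tau M}\Big(\frac{\tau M}j\Big)^\gamma\le|Z|+\frac{\tau M}{1-\gamma}.\tag{6}
$$

Split $\hat I=D_0+D_1$, where $D_0$ contains the terms whose records come from the same attribute. A common attribute is sampled in both cells with probability $\min\{p_1(a),p_2(a)\}$, so $\mathbb ED_0=I$. Pairwise independence, (1) and (6) give
$$
\operatorname{Var}D_0=\sum_{a\in X_1\cap X_2}\Big(\frac1{\min\{p_1(a),p_2(a)\}}-1\Big)
\le\frac{2M}s\Big(I+\frac{\tau M}{1-\gamma}\Big)=O\big(\alpha^2\tau(J'+\tau)U^2\big).
$$

Write $D_1=\sum_{a\ne a'}w(a,a')\sigma(a)\sigma(a')$. Here $w(a,a')=1/\min\{p_1(a),p_2(a')\}$ if $a$ is sampled in the first cell, $a'$ is sampled in the second, and their fingerprints agree. Otherwise $w(a,a')=0$. With $\bar p=\min\{1,s/M\}$, (1) gives $\bar p\rho_v(a)\le p_v(a)\le\bar p$. Thus, for distinct $a\in X_1$ and $a'\in X_2$,
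$$
\mathbb E\,w(a,a')^2=\frac{\max\{p_1(a),p_2(a')\}}{R\min\{p_1(a),p_2(a')\}}
\le\frac1R\Big(\frac1{\rho_1(a)}+\frac1{\rho_2(a')}\Big).
$$
By 4-wise independence of the signs and (6),
$$\mathbb ED_1^2\le2\sum_{a\ne a'}\mathbb E\,w(a,a')^2=O(U^2/R)=O(\alpha^2\tau^2U^2).$$

Therefore $|\hat I-I|=O(\alpha\max\{J',\tau\}U)$ with probability at least $0.95$. Clipping cannot increase this error. The map $t\mapsto t/(c-t)$ sends $I$ to $J'$ and has derivative at most $4/c\le4/U$ on $[0,c/2]$. The claim follows. □

We can now prove the main upper bound.

**Theorem 1** *Let $z>1/2$. Consider $(z,k)$-skewed streams, required to be simple if $z\le1$. There is a one-pass algorithm whose estimates satisfy, with probability at least $1-\delta$,*
$$|\hat J-J|\le\varepsilon\max\{J,\tau\}$$
*simultaneously for all pairs in $\mathrm{Top}_k$. Its worst-case time per pair is $O(\log\frac n\delta\log\frac{\log n}{\varepsilon\tau})$. It uses $O(S^*+S_0)$ bits, where*
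$$
S_0=\begin{cases}\log\frac k\delta\,\log\frac2{\varepsilon\tau}\,\log n&z>1,\\[2pt] k(\varepsilon\tau)^{-1/z}\log\frac n\delta\,\log n&z\le1.\end{cases}
$$
*In particular, the space is $O(S^*)$ if $z>1$ and $k\ge\log n$, or if $z\le1$ and $\varepsilon^{-(2-1/z)}\ge\log^2n$.*

This implies both guarantees of [12]: relative error $\varepsilon$ if $J\ge\tau$, and $\hat J\le(1+\varepsilon)\tau$ otherwise.

**Proof:** For $z>1$ the copies are independent. By Lemmas 3 and 5, each is accurate for a given pair with probability at least $0.89$. For $z\le1$, condition on a routing for which the event of Lemma 3 holds. The copies are then independent, and each is accurate with probability at least $0.9$. By Chernoff's inequality the median fails with probability at most $\delta/(2k^2)$. A union bound proves correctness.

Each copy is stored as one string of $O(W+B+\log n)$ bits, and its hash functions take $O(\log R\log n)$ bits. For $z\le1$, the shared table and CountSketch take $O(B\log(n/\delta)\log n)$ bits and, with search trees, $O(\log(n/\delta))$ time per pair. The total space is $O(S)$ for $S=S^*+S_0$.

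To update the strings efficiently, we collect batches of $N=\lceil S/\log n\rceil$ pairs. For $z\le1$ we route the pairs on arrival and buffer their cells and positions; position 1 marks a clearing. Steps 2 and 3 of COLLECTRECORDS are performed once per batch, step 2 for every affected cell. This preserves (2) and the proof of Lemma 2.

For one copy at a time, we compute the new records in time $O(N(\log R+\log\log n))$, dropping those that precede a clearing of their cell. We radix sort them by cell, fingerprint and lifetime. These keys have $O(\log S)$ bits and $S\le N\log n$, so $O(\log\log n)$ rounds in base $N+1$ suffice.

A joint scan of the old string and the sorted records takes $O(W+N)$ time and evaluates the costs at given levels. Both size constraints are monotone in the level. Binary search therefore finds the new levels of the at most $N$ affected cells, and then the base level, in $O(\log\log n)$ scans. A last scan writes the new string. The workspace is $O(W+N\log n)=O(S)$ bits and is reused between copies.

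Since $LW=O(N\log n)$, the time per pair is $O((\log n+L)\log\log n+L\log R)$, which is within the stated bound. We spread this work over the arrival of the next batch to make the bound worst-case. Pending work is completed before queries are answered. □

**Lower bounds.** To match $S^*$, we show that the algorithm must remember information about every set that could still become frequent. The next lemma is a strong data processing inequality for random subsets. We write $\mathsf I$ for mutual information and $\mathsf D$ for relative entropy, both in nats.

**Lemma 6** *Let $q\ge8$, $1\le w\le q/2$ and $0<\theta\le1$. Let $X=(X_1,\dots,X_N)$ be uniform on $[q]^N$. Given $X$, draw $w$-subsets $Y_1,\dots,Y_N$ of $[q]$ independently, with*
$$\Pr[Y_j=y\mid X]=\binom qw^{-1}\Big(1+\theta\big(\mathbf 1[X_j\in y]-w/q\big)\Big).$$
*Then the $Y_j$ are independent and uniform. If $\Pi$ is independent of $Y$ given $X$, then*
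$$\mathsf I(\Pi;Y)\le\xi\,\mathsf I(\Pi;X),\qquad\xi=\frac{2\theta^2w}{q\ln q}.$$

**Proof:** Averaging over $X$ proves the first claim. Now give one input coordinate an arbitrary distribution $\nu$, and let $v_x=\nu_x-1/q$. The output distribution $\nu'$ has density $1+\theta\sum_{x\in y}v_x$ relative to the uniform one. Relative entropy is at most $\chi^2$-divergence, and $\sum_xv_x=0$, so
$$
\mathsf D(\nu'\|\mathrm{unif})\le\theta^2\Big(\frac wq-\frac{w(w-1)}{q(q-1)}\Big)\|v\|_2^2\le\frac{\theta^2w}q\|v\|_2^2.
$$
The ratio
$$\frac{t\ln t-t+1}{(t-1)^2}=\int_0^1\frac{1-u}{1+u(t-1)}\,du$$
decreases in $t$. On $[0,q]$ it is therefore at least $(\ln q-1)/q\ge(\ln q)/(2q)$. Taking $t=q\nu_x$ and averaging over $x$ gives $\mathsf D(\nu\|\mathrm{unif})\ge\frac12\|v\|_2^2\ln q$.

Thus one coordinate contracts relative entropy to the uniform distribution by the factor $\xi$. Apply this to the distribution of $X_j$ given $(\Pi,X_{<j})$. The chain rule yields
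$$
\mathsf I(\Pi;Y)=\sum_j\mathsf I(\Pi,Y_{<j};Y_j)\le\sum_j\mathsf I(\Pi,X_{<j};Y_j)\le\xi\sum_j\mathsf I(\Pi,X_{<j};X_j)=\xi\,\mathsf I(\Pi;X).
$$
The first inequality holds because $Y_{<j}$ is generated from $X_{<j}$ with independent randomness. □

**Theorem 2** *For every $z>0$ there is $c_0>0$ with the following property. Let $k\ge2$ and $\varepsilon,\tau,\delta\le c_0$. There are*
$$T=O\big(\tau^{-1}\varepsilon^{-2}\log(k/\delta)\big),\qquad n_0=O\big(k\tau^{-1/z}+T(\tau^{-1}+k^z)\big)$$
*such that the following holds for all $n,m\ge n_0$. Suppose that, on every simple stream with frequencies $f_r=\lfloor T(k/r)^z\rfloor$, $1\le r\le n$, a one-pass algorithm returns with probability at least $1-\delta$ a $(1\pm\varepsilon)$-approximation for all pairs in $\mathrm{Top}_k$ with $J\ge\tau$. Then it uses $\Omega(S^*)$ bits.*

**Proof:** Let $q$ be the largest power of two with $q\le1/(2(1+2^z)\tau)$, and let $K=\lfloor k(q/2)^{1/z}\rfloor$. We choose $c_0\le1/32$ so small that $q\ge8$ and $K\ge2k$. Let $T$ be the least multiple of $q$ with $T\ge3q\varepsilon^{-2}\ln(2k/\delta)$. Name the elements $e_1,\dots,e_n$.

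*The prefix.* For $k<r\le K$, let $w_r\le q/2$ be the least power of two with $w_r\ge(r/k)^z$. Then $N_r=T/w_r$ is an integer and $N_r\le f_r$. Choose independent uniform $X^{(r)}\in[q]^{N_r}$, and give $e_r$ the attributes $(j,X_j^{(r)})$ for $j\le N_r$.

Let $\Pi$ consist of the memory after this prefix and any random string to which the algorithm has free access. If the memory has $S$ bits, independence of the $X^{(r)}$ gives
$$\sum_r\mathsf I(\Pi;X^{(r)})=O(S).\tag{7}$$

*A test.* Fix $r$. Given $\Pi$ and a sequence $Y$ of $N_r$ subsets of $[q]$ of size $w_r$, we continue the stream as follows. Put $k'=\lfloor k/2\rfloor$ and call $e_{k-k'},\dots,e_{k-1}$ the *probes*. Assign $Y$ to a uniformly random probe, and assign independent uniform sequences to the others. A probe with sequence $Y'$ receives the $T$ attributes $(j,x)$ with $x\in Y'_j$.

Next pad $e_r$ to frequency $T$, using a reserved pool of attributes. Using a second reserved pool, pad $e_k$ to frequency $f_r$ and every other $e_t$ to frequency $f_t$. Padding requires no knowledge of the $X^{(t)}$. The stream is simple, has the prescribed frequencies, and uses at most $T(q+1+k^z)$ attributes. The element $e_r$ and all probes belong to $\mathrm{Top}_k$.

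A probe has a known frequency $F\in[T,2^zT]$. If it shares $I$ attributes with $e_r$, then $J=I/(T+F-I)$, which is at least $\tau$ when $I\ge T/(2q)$. From a $(1\pm\varepsilon)$-approximation $\hat J$ we obtain
$$\hat I=(T+F)\hat J/(1+\hat J)=(1\pm\varepsilon)I.$$
A probe *passes* if $\hat I>(1+4\varepsilon)T/q$. The test accepts if the probe holding $Y$ is the only one that passes.

*Two experiments.* For a probe with an independent uniform sequence, $I$ is binomial with mean $T/q$. Suppose instead that the sequence is drawn from $X^{(r)}$ as in Lemma 6, with $\theta=16\varepsilon$. Then $I$ is binomial with mean
$$\frac Tq\big(1+\theta(1-w_r/q)\big)\ge(1+8\varepsilon)\frac Tq.$$
By Chernoff's inequality, with probability at least $1-2\delta$ all these intersections are within a factor $1\pm\varepsilon$ of their means and all their estimates are accurate. In that event exactly the correlated probes pass, because
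$$(1+\varepsilon)^2<1+4\varepsilon<(1-\varepsilon)^2(1+8\varepsilon).$$

Thus a correlated $Y$ is accepted with probability at least $1-2\delta$. If $Y$ is independent of the prefix, some probe passes with probability at most $2\delta$. In this case the identity of the probe holding $Y$ is independent of the stream and of the outputs, so the test accepts with probability at most $2\delta/k'$.

The two experiments apply the same test to the joint law of $(\Pi,Y)$ and to the product of its marginals. By data processing,
$$\mathsf I(\Pi;Y)\ge(1-2\delta)\ln\frac{k'}{2\delta}-\ln2=\Omega(\log(k/\delta)).$$

*Summing over ranks.* Lemma 6, (7) and $w_r<2(r/k)^z$ now give
$$S=\Omega\Big(\frac{q\ln q\,\log(k/\delta)}{\varepsilon^2}\sum_{k<r\le K}(k/r)^z\Big).$$
The sum is $\Omega(k)$ for $z>1$, $\Omega(k\log q)$ for $z=1$, and $\Omega(kq^{1/z-1})$ for $z<1$. Since $q=\Theta(1/\tau)$, this is $\Omega(S^*)$. □

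If $1/\varepsilon$, $1/\tau$ and $\log(1/\delta)$ are polynomial in $k$, we can take $n=m=k^{O(1)}$. For $z>1$ the hard streams then lie in the parameter range of [12].

Our last theorem shows that the restriction $z>1/2$ in Theorem 1 cannot be replaced by a smaller threshold.

**Theorem 3** *Let $0<z\le1/2$ and $G=k^{2z}n^{1-2z}/(\varepsilon\tau)^2$. On simple $(z,k)$-skewed streams, the accuracy guarantee of Theorem 1 can be achieved in one pass with $O(G\log^3n\log(n/\delta))$ bits. It requires $\Omega(G/\log n)$ bits if $\varepsilon,\tau\le1/16$, $\delta\le1/3$, $\varepsilon\tau(n/k)^z\ge1$ and $m\ge2\lceil(n/k)^z\rceil$.*

**Proof:** For the upper bound, run the algorithm for $z\le1$ with $\gamma=1$ and $\alpha=\Theta(\varepsilon/\sqrt{\log n})$. The right side of (6) becomes $|Z|+O(\tau M\log n)$. This multiplies the error in Lemma 5 by $O(\sqrt{\log n})$, which the choice of $\alpha$ absorbs.

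Put $V=k+\sum_{k<r\le n}(k/r)^{2z}=O(k^{2z}n^{1-2z}\log n)$. Since $\sum_{r>k}f_r^2\le4RV\Delta^2$, a choice $B=\Theta(RV)$ satisfies (3), so Lemma 3 holds.

Every record costs $O(\log n)$. In the notation of Lemma 1, the expected number of retained records is at most $\min\{4s,4\tau sx^2\}$. The proof of Lemma 2 therefore applies with $\kappa=\Theta(s\log n)$ and $W=\Theta(RV\log n)$. The total space is $O(RV\log n\log(n/\delta))$, which is within the claimed bound.

For the lower bound we use multiparty disjointness, as in [3]. There are $t$ players holding subsets of a universe of size $n'$. The subsets are either pairwise disjoint, or have one element common to all and are otherwise disjoint. A one-way protocol that distinguishes the cases with sufficiently small constant error communicates $\Omega(n'/t)$ bits in total [6].

Set $n'=n-k$, $T=\lceil(n/k)^z\rceil$, $I_0=\lceil2\tau T\rceil$ and $t=\lceil4\varepsilon I_0\rceil+4$. The assumptions give $n'\ge n/2$, $I_0+t<T$ and $t=O(\varepsilon\tau T)$. Player $j$ inserts $(e,a_j)$ for every $e$ in its subset and passes on the memory.

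For each candidate $e$, the last player continues a separate copy of the memory. It gives $e$ a pool of $T$ new attributes, and gives the same pool to $k-2$ unused elements. Another unused element $e'$ receives $a_1,\dots,a_t$, then $I_0$ attributes from the pool, and $T-t-I_0$ further attributes.

These $k$ elements have frequencies in $[T,2T]$, and $f_k=T$. At most one other element has frequency $t$, and the rest have frequency at most $1\le T(k/n)^z$. The stream is therefore simple and $(z,k)$-skewed.

If $u\in\{0,1,t\}$ players hold $e$, then $J(e,e')=(I_0+u)/(2T-I_0)\ge\tau$. Since $(1-\varepsilon)(I_0+t)>(1+\varepsilon)(I_0+1)$, an accurate estimate reveals whether $u=t$. With $O(\log n)$ independent runs, majority votes are correct for all candidates with high probability. An algorithm with $S$ bits thus satisfies $tS\log n=\Omega(n/t)$, which gives $S=\Omega(G/\log n)$. □

**On guarantees for a single pair.** Suppose that failure probability $\delta$ is required only for each fixed pair. Then $\log(k/\delta)$ can be replaced by $\log(2/\delta)$ in $S^*$, in both the bound $O(S^*+S_0)$ and Theorem 2. The algorithm runs $O(\log(2/\delta))$ copies, and the lower bound uses one probe. For $z>1$ the same replacement applies to $S_0$, so the bounds again match for $k\ge\log n$.

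**Comparison to sampling at a fixed rate.** Consider Zipfian frequencies with $1/2<z<1$, and ignore rounding and logarithmic factors. Sampling every pair at rate $s/f_k$ retains about $k^zn^{1-z}/(\tau\varepsilon^2)$ pairs. Restricting this to the $k(\varepsilon\tau)^{-1/z}$ most frequent elements still retains about $k\tau^{-1/z}\varepsilon^{-1-1/z}$ pairs. The growing rate reduces this to $k\tau^{-1/z}\varepsilon^{-2}$, which Theorem 2 shows to be necessary.

For $1/2<z\le1$ and large $\varepsilon$, our upper and lower bounds can differ by a factor $O(\log^2n)$. Closing this gap and the logarithmic gap in Theorem 3 remains open, as does the case of repeated pairs with $z\le1$.
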